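# The Price of Consistency With Respect to Incomplete Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-terminating language models keep greedy and beam search from running forever, but they lose perplexity. We ask how much of this loss is unavoidable. We consider models that read their position and the last $n$ tokens, and require search to stop within $L$ steps from every prompt. We prove that the best self-terminating model loses $\Theta(1/L)$ nats per token in the worst case, as does the best model that changes only the termination probability. We then show that consistency itself is cheaper by a factor of about $n$. Averaged over windows $n\in[N,2N)$ with $N\le L$, its worst-case price is $\Omega(1/(NL))$. We attain this bound up to a factor $O(\log^2L)$ with a *self-auditing language model*, which occasionally ignores its oldest tokens so that it can later test whether it is being decoded. For models that cannot read their position, the same bounds hold with $N$ in place of $L$, even when decoding has no deadline.

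## 1 Introduction

A language model can define a proper distribution over finite sequences and still produce an infinite sequence when it is decoded. Welleck et al. (2020) called this *inconsistency* and established it for greedy search, beam search, top-$k$ sampling and nucleus sampling. Their self-terminating recurrent language model (STRLM) prevents it by driving the termination probability to one. On GPT-2, this raised perplexity from 20.92 to 27.25.

Choi et al. (2023) removed a monotonicity constraint from the STRLM. Their non-monotonic model (NMST) matches the perplexity of GPT-2, but at a setting where its guaranteed termination probability reaches $1/2$ only after about 69,000 tokens. Related work characterizes termination under ancestral sampling (Du et al., 2023) and observes that greedy decoding with a finite window is eventually periodic (e.g., Pakniyat, 2026). To our knowledge, no earlier work bounds the perplexity that a termination guarantee must cost.

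We begin by defining the *price of consistency*: the least increase in log-perplexity that makes a model with a window of $n$ tokens stop within $L$ steps from every prompt. Next, we find the limit of the existing approach. The cost of the STRLM and NMST grows with the mean position of a token in the data. This dependence can be removed, but self-termination cannot cost less than order $1/L$ in the worst case.

Our main finding is that the optimal price is of order $1/(nL)$, up to logarithmic factors, for typical window sizes. The lower bound applies to every model with the given window, whatever its architecture or training. The upper bound comes from a model that stops when its recent tokens look like the output of a search algorithm. A model that uses its whole window cannot recompute its earlier predictions, so it must give up a little context to run this test. Its cost is essentially the value of that context divided by $L$.

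## 2 Background

Let $V=\Sigma\cup\{\mathrm{eos}\}$ be a finite vocabulary with $|\Sigma|\ge2$. A prefix is an element of $\Sigma^*$. Logarithms are natural.

### 2.1 Data and Windowed Language Models

**Definition 2.1 (Data distribution).** A data distribution $p$ is a distribution over finite sequences $Y$ ending in $\mathrm{eos}$, with positive conditionals $p(v\mid x)$ and finite mean length $m$. It is *$b$-regular* if
$$p(v\mid x)\ge b\,(1-p(\mathrm{eos}\mid x))\qquad\text{for all }x\in\Sigma^*,\ v\in\Sigma .$$

Any softmax model with a bounded hidden state is $b$-regular for some $b>0$. Regularity implies $p(v\mid x)\le1-b$ for $v\in\Sigma$.

Write $p(z\mid x)$ for the probability that the tokens after $x$ begin with $z$. We describe a random position in the data by its prefix $X$ and its next token $Z$:
$$\Pr(X=x)=p(x\mid\varnothing)/m,\qquad Z\sim p(\cdot\mid X).$$
The log-perplexity of a model $q$ is $\mathcal L(q)=\mathbb E[-\log q(Z\mid X)]$. Let $\theta(t)=\Pr(|X|\ge t)$. For $x,z\in\Sigma^*$ and $t\ge1$,
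$$\Pr(X=xz)=\Pr(X=x)\,p(z\mid x),\qquad \Pr(|X|\ge t,\,Z=\mathrm{eos})=\frac{\Pr(|Y|>t)}{m}\le\frac1t. \tag{1}$$

**Definition 2.2 (Windowed language model).** In the *clock-free* setting, the $n$-view of a prefix $x$ is its last $n$ tokens, or all of $x$ if it is shorter. In the *clocked* setting, the view also includes $|x|$. A window-$n$ model has positive conditionals $q(\cdot\mid x)$ that depend only on the $n$-view.

The best window-$n$ model is $p_n$, the law of $Z$ given the $n$-view of $X$. Its loss $h_n=\mathcal L(p_n)$ is nonincreasing in $n$ and lies in $[0,\log|V|]$. Every window-$n$ model satisfies
$$\mathcal L(q)-h_n=\mathbb E\,\mathrm{KL}\big(p_n(\cdot\mid X)\,\|\,q(\cdot\mid X)\big). \tag{2}$$
We bound this from below using Pinsker's inequality, $\mathrm{KL}(P\|Q)\ge2(P(A)-Q(A))^2$ for every event $A$.

### 2.2 Decoding Algorithms

The model reads a prompt $C\in\Sigma^*$ followed by the decoded tokens. It is not told where the prompt ends.

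Beam search of width $k$ extends every live hypothesis by every token and keeps the $k$ most probable extensions. Those ending in $\mathrm{eos}$ are finished, and the others are live. The search stops when $k$ hypotheses have finished or none is live. Greedy search is the case $k=1$. Ties may be broken by any rule.

We say that decoding stops *in time* if it stops within $L$ steps in the clocked setting, or after finitely many steps in the clock-free setting. To treat both at once, we put
$$H=L\ \text{ (clocked)},\qquad H=n\ \text{ (clock-free)}.$$

**Definition 2.3 (Price of consistency).** A model is *$k$-consistent* if, from every prompt, beam search of each width at most $k$ stops in time. The price of consistency is
$$\Pi_n^{(k)}=\inf\{\mathcal L(q)-h_n:\ q\text{ is a }k\text{-consistent window-}n\text{ model}\}.$$

Since $X$ has full support, the clock-free requirement is consistency in the sense of Welleck et al. (2020) when the context is distributed as $X$.

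**Remark 2.1.** A limit on memory is necessary for a polynomial lower bound. With unlimited memory, a model can use $(p+2\delta_{\mathrm{eos}})/3$ when each of the last $L-1$ tokens was the greedy choice of $p$, and use $p$ otherwise. Here $\delta_{\mathrm{eos}}$ is the point mass at $\mathrm{eos}$. Greedy search then stops within $L$ steps, and by (1) the cost is at most $(1-b)^{L-1}\log3$.

## 3 The Price of Self-Termination

**Existing parameterizations.** Both the STRLM and NMST enforce
$$q(\mathrm{eos}\mid x)\ge1-(1-\varepsilon)^{|x|+1}.$$
This floor reaches $1/2$ within $L$ steps when $(1-\varepsilon)^L\le1/2$.

**Lemma 3.1.** *Suppose $q$ satisfies this floor with $(1-\varepsilon)^L\le1/2$, and its relative probabilities on $\Sigma$ depend only on the $n$-view. On any data distribution,*
$$\mathcal L(q)-h_n\ \ge\ \frac{\log2}{L}\,\mathbb E|X|-\frac{1+\log m}{m}.$$

Proofs of the lemmas are in the appendices. The floor is stronger than termination requires, so we isolate the property it provides.

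**Definition 3.1 (Self-terminating model).** A model is self-terminating if, for every prompt $C$ and every infinite sequence $z$ over $\Sigma$, $\mathrm{eos}$ is a most probable token after some prefix $Cz_{\le i}$. In the clocked setting we require $i<L$.

**Data for the lower bounds.** Let $\Sigma=\{0,1\}$. We draw a stationary process $U$ and an independent length $|Y|$, and set $Y=(U_1,\dots,U_{|Y|-1},\mathrm{eos})$. A length law is *admissible* if it has finite mean and its conditional stopping probability always lies in $(0,1/50]$. A geometric law with mean at least $\max(50,n+H)$ is admissible and has $\theta(n+H)\ge1/4$.

Let $\mu_n$ be the law of $n$ consecutive bits of $U$. Let $R(u_1\cdots u_n)=u_2\cdots u_nu_1$. This rotation is how a window changes when its oldest token is copied.

**Lemma 3.2.** *Let $\nu\le\mu_n$ be a rotation-invariant measure. Let $B$ be a set of $n$-views with the following property: for every $u\in\operatorname{supp}\nu$ and $t\ge n$, there is $0\le i<H$ such that $B$ contains the view with window $R^iu$ at position $t+i$. Then the view of $X$ lies in $B$ with probability at least*
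$$\nu(\Sigma^n)\,\theta(n+H)/H.$$

This is a weighted form of the classical observation that a set meeting every cycle of a de Bruijn graph must meet every rotation class (Golomb, 1967; Mykkeltveit, 1972). In the clock-free setting the restriction $i<H$ loses nothing, since $R^n$ is the identity.

**Definition 3.2 (Copy process).** Fix a lag $r$ and biases $\sigma_0,\dots,\sigma_{r-1}\in[1/3,2/3]$. Draw a uniform phase $\phi$ modulo $r$. A fresh bit at time $t$ is an independent bit with mean $\sigma_{(t+\phi)\bmod r}$. The first $r$ bits are fresh. Each later bit $U_t$ copies $U_{t-r}$ with probability $3/4$ and is fresh otherwise.

Given the phase, the residue classes modulo $r$ are independent stationary Markov chains. The random phase makes the whole process stationary and makes the law of $r$ consecutive bits rotation-invariant. Data built from any mixture of copy processes is $1/12$-regular.

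**Theorem 3.3 (Limit of self-termination).** *For every $N$ and every admissible length law, there is a $1/12$-regular data distribution with the following property. Let $n\le N$, and let $q$ be a window-$n$ model that either*

*(a) is self-terminating, or*

*(b) is $1$-consistent and ranks the tokens of $\Sigma$ as $p_n$ does.*

*Then $\mathcal L(q)-h_n\ge\theta(n+H)/(6H)$.*

*Proof.* Mix the copy processes with all biases $1/2$ and lags $r=1,\dots,N$, using weights $\pi_r\propto8^r$. Since $\pi_N\ge7/8$, the constant measure $\nu(u)=\frac78\,2^{-n}$ satisfies $\nu\le\mu_n$.

Fix $u\in\Sigma^n$ and write $\bar u_1=1-u_1$. Consider $\mu_{n+1}(uu_1)-\mu_{n+1}(u\bar u_1)$. Lags above $n$ contribute zero, and lag $n$ contributes $\frac34 2^{-n}\pi_n$. A lag $r<n$ contributes at least $-\frac34 2^{-r}\pi_r$. The total is positive because $\sum_{r<n}4^r<4^n$. Thus $p_n$ ranks $u_1$ above $\bar u_1$.

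Let $B$ be the set of views at which $\mathrm{eos}$ is a most probable token of $q$. In case (b), greedy search copies the oldest token until it stops. In case (a), we apply Definition 3.1 to the copying continuation. In both cases $B$ satisfies the hypothesis of Lemma 3.2.

On $B$ we have $q(\mathrm{eos})\ge1/3$ and $p_n(\mathrm{eos})\le1/50$. The result follows from (2) and Pinsker's inequality, since $\frac78\cdot2\,(\frac13-\frac1{50})^2>\frac16$. ∎

The order $1/H$ is attainable (Remark 5.1). To do better, a model must leave some continuations without a top-ranked $\mathrm{eos}$, and it must sometimes reorder the other tokens.

## 4 A Lower Bound for Every Model

We now drop both restrictions. The previous example no longer suffices, because its preference for copying is mostly tiny and can be reversed cheaply. We need data on which the model is confident about copying, for many window sizes at once. We obtain it by writing the lag into the biases.

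**Lemma 4.1.** *There are copy processes, one for each lag $r\ge1$, rotation-invariant sets $T_n\subseteq\Sigma^n$, and numbers $\eta_n=o(n^{-3})$ with the following property. A block of $n$ consecutive bits of the lag-$r$ process lies in $T_n$ with probability at least $1-\eta_n$ if $r=n$, and at most $\eta_n$ if $r\ne n$.*

**Theorem 4.2 (Lower bound on the price of consistency).** *There is an absolute constant $n_0$ such that the following holds. For every probability vector $(\pi_r)_{r\ge1}$ and every admissible length law, there is a $1/12$-regular data distribution on which*
$$\Pi_n^{(1)}\ \ge\ \frac{\pi_n\,\theta(n+H)}{36\,H}$$
*for all $n\ge n_0$ with $\pi_n\ge n^{-2}$, in both settings and for all $L$.*

*Proof.* Mix the processes of Lemma 4.1 with weights $\pi_r$. Write $\mu_n=\pi_n\lambda+\rho$, where $\lambda$ is the window law of the lag-$n$ process. Then $\lambda$ is rotation-invariant, $\lambda(T_n)\ge1-\eta_n$, and $\rho(T_n)\le\eta_n$.

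Delete from $T_n$ every rotation class that contains a window $u$ with $\rho(u)>\pi_n\lambda(u)/10$. Such a class has $\lambda$-mass at most $n\lambda(u)\le10n\rho(u)/\pi_n$. The deleted mass is therefore at most $10n^3\eta_n=o(1)$. For $n\ge n_0$, the remaining set $G$ has $\lambda(G)\ge1/2$. Let $\nu$ be the restriction of $\pi_n\lambda$ to $G$.

Given a window $u\in G$, lag $n$ has posterior probability at least $10/11$. This holds at every position, because the length is independent of $U$. At any view with this window,
$$p_n(u_1)\ \ge\ \frac{49}{50}\cdot\frac{10}{11}\cdot\frac34\ >\ \frac23 .$$

Let $q$ be $1$-consistent. Let $B$ be the set of views whose window $u$ lies in $G$ and at which $q(u_1)\le1/2$. Start greedy search from a prompt ending in a window of $G$. Until it reaches $B$, it copies the oldest token and stays in $G$. It must stop in time, so $B$ satisfies the hypothesis of Lemma 3.2.

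Hence $B$ has probability at least $\pi_n\theta(n+H)/(2H)$. On $B$, the divergence in (2) is at least $2(\frac23-\frac12)^2=\frac1{18}$. ∎

With sufficiently long geometric lengths, taking $\pi_n=1$ gives a price of $\Omega(1/H)$ for one chosen window size. Taking $\pi$ uniform on $[N,2N)$ gives $\Omega(1/(nH))$ for every $n$ in that range.

A single distribution can also serve all scales. Take $\pi_n\asymp1/(n\log^2n)$ and an admissible length law with $\Pr(|Y|>t)\asymp1/(t\log^2t)$. Then $\theta(t)\asymp1/\log t$, and
$$\Pi_n^{(1)}=\Omega\!\left(\frac1{nH\,\log^2n\,\log(n+H)}\right)$$
for all large $n$ and all $L$.

## 5 Attaining the Lower Bound

Throughout this section the data is $b$-regular over any finite vocabulary, $k$ is fixed, and $H$ is sufficiently large in terms of $b$ and $k$. First, we choose sparse checkpoints. Second, we run a short test after each one.

### 5.1 Checkpoints

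In the clocked setting, put $\ell=t_0=\lfloor L/(3k)\rfloor$. In the clock-free setting, put $\ell=\lfloor n/4\rfloor$ and $t_0=n$.

**Lemma 5.1.** *Let $0\le j\le\ell/2$. There is a randomly chosen set of prefixes, called checkpoints, with the following properties.*

1. *If $|x|\ge t_0$, the $n$-view of $x$ determines which of its prefixes of lengths $|x|-j,\dots,|x|$ are checkpoints.*
2. *Along every sequence, any $\ell$ consecutive prefixes of length at least $t_0$ include a checkpoint.*
3. *There is a fixed set $E$ with $\Pr(X\in E)\le H^{-2}$ such that, for $x\notin E$ with $|x|\ge t_0$, each prefix in part 1 is a checkpoint with probability at most $2/\ell$. The probability that $x$ and another of these prefixes are both checkpoints is $O(j/\ell^2)$.*

With a clock, we use evenly spaced positions. Without one, we use the minimizer rule from document fingerprinting and sequence comparison (Schleimer et al., 2003; Roberts et al., 2004), in the form described by Zheng et al. (2020).

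### 5.2 Self-Auditing Language Model

Token ranks are a known way to detect generated text (Gehrmann et al., 2019). We need a rank test that flags every surviving beam hypothesis and can be evaluated inside the window.

For $r\le n$, define $g_r$ by giving $\mathrm{eos}$ probability $1/H$ and rescaling $p_r$ on $\Sigma$. Where the result is uniform on $\Sigma$, perturb it slightly on $\Sigma$, keeping
$$g_r(v\mid x)\ \ge\ (1-1/H)^2\,\frac{p_r(v\mid x)}{1-p_r(\mathrm{eos}\mid x)}\qquad(v\in\Sigma). \tag{3}$$
The *bottom token* of $g_r(\cdot\mid x)$ is its least probable token in $\Sigma$, with ties broken in a fixed order. Put $\beta=(1-1/H)/|\Sigma|$. The bottom token has probability below $\beta$, and some token of $\Sigma$ has probability above $\beta$.

The *stop distribution* is $(p_n+2\delta_{\mathrm{eos}})/3$. Its divergence in (2) is at most $\log3$. Set
$$j=k\,\lceil b^{-k}\log H\rceil ,$$
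and assume $j\le n$. For large $H$ we also have $j\le\ell/2$.

**Definition 5.1 (Self-auditing language model).** Let $x$ have length $t\ge t_0$. Suppose it has a checkpoint at some length in $[t-j,t]$, and let $s$ be the largest such length. The model applies the first matching rule.

1. If $s=t$ and there is another checkpoint in $[t-j,t)$, use the stop distribution.
2. If $t-s<j$, use $g_{n-j+t-s}(\cdot\mid x)$.
3. If $t-s=j$ and $x$ is flagged, use the stop distribution.

Here $x$ is *flagged* if there are no $k$ consecutive indices $e\in[0,j)$ for which $x_{t-j+e+1}$ is the bottom token of $g_{n-j+e}(\cdot\mid x_{\le t-j+e})$. In all other cases the model uses $p_n$.

At a checkpoint, the model drops its oldest $j$ tokens and then lets its window grow back. None of the predictions needed in rule 3 reads a token before position $t-n+1$. The model can therefore recompute them, and it is a window-$n$ model.

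**Theorem 5.2 (Consistency).** *For every choice of checkpoints, beam search of each width at most $k$ stops within $t_0+2k\ell$ steps from every prompt. In particular, the self-auditing model is $k$-consistent. Top-$k'$ sampling and nucleus sampling stop almost surely for all values of their parameters.*

*Proof.* Lengths in this proof include the prompt $C$. Let $T\ge\max(|C|,t_0)$, and suppose the beam contains a live hypothesis $y$ of length $T+\ell+j$. We claim that some hypothesis finishes with a length in $(T,T+\ell+j]$. Suppose none does.

By Lemma 5.1, $y$ has a checkpoint at some $s\in[T,T+\ell)$. No prefix $y_{\le t}$ with $s\le t\le s+j$ uses the stop distribution. Otherwise its extension by $\mathrm{eos}$ would outscore $y_{\le t+1}$, which is in the beam. Hence $y$ has no checkpoint in $(s,s+j]$, rule 2 applies at lengths $s,\dots,s+j-1$, and $y_{\le s+j}$ is not flagged. So $y$ takes bottom tokens at $k$ consecutive positions $a+1,\dots,a+k$, where $s\le a\le s+j-k$.

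We show by induction on $e\le k$ that the beam at length $a+e$ contains $e$ extensions of $y_{\le a}$ that strictly outscore $y_{\le a+e}$. This is trivial for $e=0$.

Suppose it holds for some $e<k$. These $e$ hypotheses and $y_{\le a+e}$ are all live, and they share the checkpoint $s$, fewer than $j$ steps back. Each of them therefore uses rule 1 or rule 2, and so has a next token with probability above $\beta$. The next token of $y$ has probability below $\beta$. The resulting $e+1$ extensions outscore $y_{\le a+e+1}$, so they are in the beam.

At $e=k$ the beam has $k+1$ members, a contradiction. This proves the claim. Applying it to $k$ consecutive intervals shows that the search stops within $t_0+k(\ell+j)\le t_0+2k\ell$ steps. In the clocked setting this is at most $L$.

Finally, each sampling algorithm picks a most probable token with probability at least $1/|V|$. From any prefix, it therefore stops within $t_0+2k\ell$ steps with probability at least $|V|^{-(t_0+2k\ell)}$. It follows that it stops almost surely. ∎

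**Theorem 5.3 (Cost of auditing).** *For some choice of checkpoints, the self-auditing model $q$ satisfies*
$$\Pi_n^{(k)}\ \le\ \mathcal L(q)-h_n\ \le\ K\,\frac{\log H}{H}\left(h_{n-j}-h_n+\frac{\log H}{H}\right),$$
*where $K$ depends only on $b$ and $k$.*

*Proof.* We average (2) over the checkpoints. Regularity passes from $p$ to $p_r$ by averaging, so (3) gives $g_r(v\mid x)\ge b/4$ on $\Sigma$. For large $H$, every divergence in (2) is then at most $\log H$. Thus the set $E$ contributes at most $H^{-2}\log H$. Outside $E$, we apply Lemma 5.1 to each rule.

*Rule 1* contributes $O(j/\ell^2)$.

*Rule 2.* For $n-j\le r<n$, split $\log(p_n/g_r)$ into $\log(p_n/p_r)$ and $\log(p_r/g_r)$. On the event $|X|\ge t_0$, which is determined by the $n$-view, the first term contributes at most $h_r-h_n$. The second is at most $4/H$ when $Z\in\Sigma$, by (3), and at most $\log H$ when $Z=\mathrm{eos}$. By (1),
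$$\mathbb E\big[\mathbf 1\{|X|\ge t_0\}\,\mathrm{KL}(p_n\|g_r)\big]\ \le\ h_{n-j}-h_n+\frac4H+\frac{\log H}{t_0}.$$
At a given prefix, each of the $j$ values of $r$ is used with probability at most $2/\ell$. Rule 2 therefore contributes at most $2j/\ell$ times this bound.

*Rule 3.* Being flagged does not depend on the checkpoints. At each step, the data emits either the bottom token or $\mathrm{eos}$ with probability at least $b$. Given any past, the next $k$ tokens thus avoid $\mathrm{eos}$ and are not all bottom tokens with probability at most $1-b^k$. By (1),
$$\Pr(|X|\ge t_0,\ X\text{ is flagged})\ \le\ (1-b^k)^{j/k}\ \le\ 1/H.$$
Rule 3 contributes at most $2\log3/(\ell H)$.

We have $\ell,t_0=\Theta(H)$ and $j=O(\log H)$, with constants depending on $b$ and $k$. Summing the contributions gives the stated bound on average, and hence for some choice of checkpoints. ∎

**Remark 5.1.** A simpler model uses the stop distribution at every checkpoint of length at least $t_0$, and $p_n$ elsewhere. It is self-terminating and preserves the relative probabilities on $\Sigma$. It is also $k$-consistent, because a hypothesis finishes whenever a live one passes such a checkpoint. Its cost is at most $(2/\ell+H^{-2})\log3=O(1/H)$, which matches Theorem 3.3.

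The term $h_{n-j}-h_n$ is the predictive value of the oldest $j$ tokens. It cannot be large for many window sizes at once, which gives our main result.

**Theorem 5.4 (Price of consistency).** *Fix $k$, $b$ and $V$, and let $N$ be sufficiently large. Put $H_N=L\ge N$ in the clocked setting, and $H_N=N$ in the clock-free setting. Every $b$-regular data distribution satisfies*
$$\frac1N\sum_{n=N}^{2N-1}\Pi_n^{(k)}=O\!\left(\frac{\log^2H_N}{N\,H_N}\right),$$
*with a constant depending only on $k$, $b$ and $|V|$. Conversely, some $1/12$-regular distribution with $|\Sigma|=2$ has*
$$\Pi_n^{(k)}\ge\frac1{288\,N\,H_N}\qquad\text{for every }n\in[N,2N).$$

*Proof.* Let $J=O(\log H_N)$ be the largest value of $j$ in this range. If $J\le N$, telescoping gives
$$\sum_{n=N}^{2N-1}(h_{n-J}-h_n)\le J\log|V|,$$
and the upper bound follows from Theorem 5.3. If $J>N$, then $\log H_N=\Omega(N)$, and Remark 5.1 suffices.

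For the lower bound, use $\Pi_n^{(k)}\ge\Pi_n^{(1)}$. Apply Theorem 4.2 with $\pi$ uniform on $[N,2N)$ and geometric lengths of mean at least $2N+2H_N$. Then $\theta(n+H)\ge1/4$ and $H\le2H_N$ throughout the range. ∎

The average cannot be dropped in general, since a single window size can have price $\Omega(1/H)$. It can be dropped when additional context has diminishing returns. If $h_n$ is convex in $n$ and $j\le n/2$, then $h_{n-j}-h_n\le2j\log|V|/n$. Theorem 5.3 then gives $\Pi_n^{(k)}=O(\log^2H/(nH))$ for each such $n\le H$.

## 6 Future Directions

Our bounds leave a factor of $\log^2H$ open. The constants also grow exponentially with the beam width, and we do not know whether one clock-free model can serve all widths at a price near $1/n^2$.

Our results concern what a windowed model can represent, and we have not run experiments. The self-auditing model needs only predictions from slightly shortened windows, so one direction is to build it around a trained network and measure its cost.

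## 7 Conclusion

We determined the perplexity cost of consistency for windowed language models, up to logarithmic factors. Self-termination can be improved to order $1/L$ nats per token and no further. Consistency itself costs about $1/(nL)$ for typical window sizes, or about $1/n^2$ without a clock, and a self-auditing model attains these rates.

## A Proofs for Section 3

**Proof of Lemma 3.1.** Split the loss into the decision whether to stop and the choice of a token in $\Sigma$. The second part is at least as large for $q$ as for $p_n$.

For $p_n$, the first part is at most the binary entropy of $\Pr(Z=\mathrm{eos})=1/m$, which is at most $(1+\log m)/m$. For $q$, it is at least
$$-\log(1-\varepsilon)\;\mathbb E\big[(|X|+1)\,\mathbf 1\{Z\in\Sigma\}\big]\ \ge\ \frac{\log2}{L}\,\mathbb E|X|,$$
because $\Pr(|X|=t,\,Z\in\Sigma)=\Pr(|X|=t+1)$. ∎

**Proof of Lemma 3.2.** Let $s_t=\Pr(|X|=t)=\Pr(|Y|>t)/m$, which is nonincreasing. For $t\ge n$, the prefix $X$ has length $t$ and window $u$ with probability $s_t\mu_n(u)$. By rotation invariance, the positions in $[t,t+H)$ contribute at least
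$$\sum_{i<H}s_{t+i}\sum_u\nu(u)\,\mathbf 1_B(R^iu,t+i)\ \ge\ s_{t+H}\,\nu(\Sigma^n)$$
to the probability of $B$. Sum over $t=n,\,n+H,\,n+2H,\dots$ and use $\sum_{i\ge1}s_{n+iH}\ge\theta(n+H)/H$. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** If $r$ has binary digits $d_1\cdots d_e$ with $d_1=1$, define
$$c_r=11\;0d_1\,0d_2\cdots0d_e\;0\;11\;0 .$$
Let $\tau_r$ be the word of length $r$ formed by as many copies of $c_r$ as fit, followed by zeros. The lag-$r$ process has bias $2/3$ where $\tau_r$ is $1$, and bias $1/3$ where it is $0$.

In the periodic sequence $\tau_r^\infty$, the word between two consecutive occurrences of $11$ either consists of zeros or encodes $r$. So $c_n$ does not occur in $\tau_r^\infty$ when $r\ne n$. Every rotation of $\tau_n$ contains at least
$$D=\lfloor n/|c_n|\rfloor-1=\Omega(n/\log n)$$
disjoint copies of $c_n$. It therefore differs in at least $D$ places from every length-$n$ block of $\tau_r^\infty$. We may assume $D>0$, taking $\eta_n=1$ for the finitely many other $n$.

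Let $T_n$ be the set of words within Hamming distance $n/3+D/6$ of some rotation of $\tau_n$. This set is rotation-invariant.

Fix a lag $r$, a phase, and a rotation $y$ of $\tau_n$. Let $S$ be the Hamming distance between $U_1\cdots U_n$ and $y$. Each bit agrees with the corresponding bit of $\tau_r^\infty$ with probability $2/3$. Thus $\mathbb ES=n/3$ if $r=n$ and $y$ matches the phase, while $\mathbb ES\ge n/3+D/3$ if $r\ne n$.

Reveal the bits in order. Revealing $U_i$ changes the conditional mean of $U_{i+ar}$ by at most $(3/4)^a$ for $a\ge0$, and does not affect other residue classes. The Doob martingale of $S$ therefore has increments bounded by $4$. By Azuma's inequality, a martingale with $n$ such increments deviates by at least $x$ in a given direction with probability at most $e^{-x^2/(32n)}$.

Take $x=D/6$ and a union bound over the $n$ rotations. This proves the lemma with $\eta_n=n\,e^{-D^2/(1152n)}=o(n^{-3})$. ∎

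## C Proofs for Section 5

**Proof of Lemma 5.1.** In the clocked setting, choose a uniform residue modulo $\ell$. The checkpoints are the prefixes whose length has that residue. All three properties hold with $E$ empty.

In the clock-free setting, choose a uniformly random order on $\Sigma^\ell$. For a prefix of length $s\ge2\ell-1$, consider the $\ell$ blocks of length $\ell$ that end at positions $s-\ell+1,\dots,s$. The prefix is a checkpoint if the first or the last of these blocks is minimal among them.

*Property 1* holds because $j+2\ell-1\le n$.

*Property 2.* Among the blocks ending in $[s-\ell+1,s+\ell-1]$, take a minimal one, and let it end at $e$. If $e\le s$, there is a checkpoint at $e+\ell-1$. Otherwise there is one at $e$. In both cases it lies in $[s,s+\ell-1]$.

*Property 3.* Let $E$ be the set of prefixes of length at least $n$ whose last $n$ tokens contain two equal blocks of length $\ell$. For a fixed pair of locations, each token of the later block is determined by earlier tokens, even if the blocks overlap. By (1) and regularity,
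$$\Pr(X\in E)\le n^2(1-b)^{\ell}\le n^{-2}$$
for large $n$.

Outside $E$ the blocks are distinct, so each prefix in part 1 is a checkpoint with probability $2/\ell$. Suppose two of these prefixes are checkpoints. Their minimal blocks are distinct, since $j<\ell-1$, and there are four choices for this pair of blocks. Both must precede the other blocks that the two prefixes share, of which there are at least $\ell-j-2$. This has probability at most $8/(\ell-j-1)^2$ in total. Summing over the $j$ possible distances gives $O(j/\ell^2)$. ∎
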